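# Falsifiability in Three Variables: A Short Proof for FCI and RCD

Claude

*Autonomous unpublished manuscript*

**Abstract.** A causal discovery algorithm can be refuted without ground truth if its outputs on different sets of variables disagree about an intervention. Faller et al. (2024) proved that this can happen to both FCI and RCD, using a separate construction for each. We prove their theorem with one density for both algorithms, $p(x,y,z)\propto 1+xyz$. The key observation is that both algorithms isolate a variable that is independent of *each* other variable, whereas an isolated node claims independence of *all* of them together. One integral turns this gap into two different interventional distributions. The proof orients no edge, verifies no faithfulness condition and uses no identifiability theorem.

## 1 INTRODUCTION

Causal discovery algorithms infer graphs from passive observations. FCI (Spirtes et al., 2000) relies on faithfulness, and Repetitive Causal Discovery (RCD; Maeda and Shimizu, 2020) relies on linear models with non-Gaussian noise. Since the true graph is seldom available, Faller et al. (2024) suggested running an algorithm on several subsets of the variables and comparing the results. Their Theorem 1 shows that this check can fail for FCI and for RCD, however large the sample.

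Their proof has two unrelated halves. For FCI, it postulates a six-variable distribution with exactly one unfaithful independence, determines two partially oriented graphs, and identifies an effect through a visible edge. For RCD, it takes two linear non-Gaussian models with a common bivariate marginal from Hoyer et al. (2008). It relies on RCD recovering both models, and then glues them together by a general theorem on "non-bivariate" algorithms.

We show that it is enough to know which edges the algorithms *omit*.

**Our contributions.**

- We prove the falsifiability theorem, under the original definitions, with one explicit density and one pair of subsets for both algorithms (Section 2.2).
- The density has three variables, which is the smallest possible number for FCI (Remark 1).
- As a separate supplement, we give explicit examples in which each output also fits its own marginal perfectly (Section 2.3).

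### 1.1 Motivational Example

Toss two fair coins $Y$ and $Z$. If $Y=1$, let $X$ copy $Z$. If $Y=0$, let $X$ be a fresh fair coin. Each of $X$ and $Z$ is fair whatever the value of $Y$, so $Y$ is independent of $X$ and independent of $Z$. An algorithm that screens pairs of variables therefore draws no edge at $Y$.

Its output on $\{X,Y\}$ predicts
$$p(Y=1\mid do(x))=p(Y=1)=\tfrac12 .$$
Its output on $\{X,Y,Z\}$ permits adjustment for $Z$. Since $p(Y=1\mid x,z)$ is $2/3$ for $x=z$ and $0$ otherwise, this output predicts
$$p(Y=1\mid do(x))=\sum_z p(Y=1\mid x,z)\,p(z)=\tfrac13 .$$
No causal model can satisfy both predictions. Our proof is the same calculation for continuous variables, the kind of input for which RCD was designed.

## 2 FALSIFIABILITY OF CAUSAL DISCOVERY

**Notation.** For a distribution $P$ on a set of variables $V$ and for $S\subseteq V$, we write $P_S$ for the marginal. We write $\mathbf X^m_S$ for the columns $S$ of an i.i.d. sample of size $m$. Densities are denoted by $p$.

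**Causal models.** FCI returns a partial ancestral graph (PAG), and RCD returns a graph with directed and bidirected edges. Either output represents a class of causal directed acyclic graphs (DAGs), possibly with hidden variables. An *identification formula* for $p(y\mid do(x))$ in such a graph is an expression in the observed density that equals $p(y\mid do(x))$ in every represented model. Section A1 of the appendix recalls both algorithms.

Like the original proof, we work in the limit in which the statistical tests are reliable.

**Assumption 1 (large-sample tests).** With probability tending to one as $m\to\infty$, every test that the algorithm performs returns the verdict that is true in the population.

### 2.1 Notions of Compatibility and Falsifiability

Both definitions are due to Faller et al. (2024).

**Definition 1 (interventional compatibility).** Graphs $G_1,\dots,G_k$ on sets $S_1,\dots,S_k$ are *interventionally compatible* with a distribution $P$ on $\bigcup_l S_l$ if there are a DAG $G$ and a distribution $Q$ on a superset of $\bigcup_l S_l$ such that

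1. $P$ is a marginal of $Q$,
2. $Q$ is Markovian with respect to $G$, and
3. for all $l$ and all $X,Y\in S_l$, every identification formula for $p(y\mid do(x))$ in $G_l$, evaluated at $P$, gives the interventional distribution determined by $(G,Q)$.

**Definition 2 (observational falsifiability).** An algorithm $\mathcal A$ is *observationally falsifiable* if there are a distribution $P$ and $k\ge2$ sets $S_1,\dots,S_k$ of its variables such that $\mathcal A(\mathbf X^m_{S_1}),\dots,\mathcal A(\mathbf X^m_{S_k})$ are incompatible with probability tending to one.

### 2.2 Falsifiability via an Isolated Node

**Theorem 1 (Faller et al., 2024, Theorem 1).** *FCI and RCD are observationally falsifiable with respect to interventional compatibility.*

The proofs are in Section A2. For Theorem 1 we use the sets $\{X,Y\}$ and $\{X,Y,Z\}$ and the positive density
$$p(x,y,z)=\frac{1+xyz}{4},\qquad x,z\in(-1,1),\quad y\in(0,1).\tag{1}$$
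As with the coins, $Y$ controls the dependence between $X$ and $Z$ without changing the distribution of either.

**Remark 1 (number of variables).** Two variables cannot falsify FCI. If they are dependent, FCI returns an edge with two circle marks, which identifies no effect. If they are independent, it returns the empty graph, which is compatible with the distribution.

**Remark 2 (the tests).** The proof uses only one direction of Assumption 1: true null hypotheses about $Y$ must not be rejected. For correlation tests, any significance levels tending to zero achieve this. Indeed, the sample covariances of $Y$ with $X$ and with $Z$ are $O_P(m^{-1/2})$, the regression coefficients converge, and the residual variances have positive limits. The test statistics are therefore bounded in probability.

### 2.3 Can Each Output Fit Its Own Marginal?

The density (1) is not Markovian with respect to the output on $\{X,Y,Z\}$, so that output could also be refuted on its own. Definition 1 deliberately admits non-Markovian outputs. The "Empty graphs" example in the appendix of Faller et al. (2024) counts a disagreement of exactly this kind as interventional incompatibility.

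Their own constructions have a further feature, which the theorem does not assert: nothing looks wrong on either subset alone. This feature can also be obtained from a few explicit equations.

**Proposition 1.** *For each of FCI and RCD there are a distribution $P$ and sets $S,T$ with the following properties. Each of $P_S$ and $P_T$ is generated by a linear model that satisfies the assumptions of the algorithm. With probability tending to one, each output alone is interventionally compatible with its marginal, but the two outputs together are incompatible.*

The proof streamlines the original ideas. It is not used for Theorem 1.

## 3 RELATED WORK

We know of no earlier proof of Theorem 1 besides the original one.

**Self-compatibility.** The framework and the theorem belong to Faller et al. (2024), and their "Empty graphs" example is the closest precedent for our argument. It compares adjustment formulas in edgeless graphs that are chosen by hand, for a distribution faithful to a collider. We supply a distribution on which the algorithms themselves omit the relevant edges. Comparing adjustment sets also underlies the test of Su and Henckel (2022). Schkoda et al. (2024a) and Jahn and Janzing (2026) develop other checks based on subsets of variables.

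**Pairwise and joint independence.** The gap between these notions is classical and goes back to Bernstein. Marx et al. (2021) study how xor-type interactions hide edges from causal discovery. Faller and Janzing (2025) and Faltenbacher et al. (2025) study outputs that contradict independence tests. The usual xor example would not serve in our calculation: if all three variables are pairwise independent, adjusting for $Z$ returns $p(y)$. We therefore make $X$ and $Z$ dependent. Given $Y=y$, the density (1) belongs to the Farlie–Gumbel–Morgenstern family (Farlie, 1960).

**Ambiguous linear models.** The FCI half of Proposition 1 follows Faller et al. (2024) in setting a visible edge against a spurious collider. The visible edge comes from a Y-structure (Mani et al., 2006). The RCD half uses the example of Hoyer et al. (2008), as they do. We view it as an exchange of two noise sources, as in Schkoda et al. (2024b).

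## 4 CONCLUSION

FCI and RCD are falsifiable for a common reason. They omit edges on pairwise evidence, while the resulting graph makes a claim about the joint distribution.

Like the original theorem, this is an existence statement, and it does not say how often incompatibilities occur in practice. The discrepancy in (1) is nonlinear, so a comparison of linear regression coefficients would miss it. We have not treated the separate results of Faller et al. (2024) on merging distributions or on general non-bivariate algorithms.

## References

- G. Darmois. Analyse générale des liaisons stochastiques. *Rev. Inst. Int. Statist.*, 21:2–8, 1953.
- P. M. Faller and D. Janzing. On different notions of redundancy in conditional-independence-based discovery of graphical models. arXiv:2502.08531, 2025.
- P. M. Faller, L. C. Vankadara, A. A. Mastakouri, F. Locatello, and D. Janzing. Self-compatibility: Evaluating causal discovery without ground truth. *AISTATS*, PMLR 238:4132–4140, 2024. arXiv:2307.09552.
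- S. Faltenbacher, J. Wahl, R. Herman, and J. Runge. How PC-based methods err: Towards better reporting of assumption violations and small sample errors. arXiv:2502.14719, 2025.
- D. J. G. Farlie. The performance of some correlation coefficients for a general bivariate distribution. *Biometrika*, 47:307–323, 1960.
- P. O. Hoyer, S. Shimizu, A. J. Kerminen, and M. Palviainen. Estimation of causal effects using linear non-Gaussian causal models with hidden variables. *Int. J. Approx. Reason.*, 49:362–378, 2008.
- E. Jahn and D. Janzing. Evaluating bivariate causal statements based on mutual compatibility. arXiv:2606.00278, 2026.
- T. N. Maeda and S. Shimizu. RCD: Repetitive causal discovery of linear non-Gaussian acyclic models with latent confounders. *AISTATS*, PMLR 108:735–745, 2020. Extended version: arXiv:2001.04197.
- S. Mani, P. Spirtes, and G. F. Cooper. A theoretical study of Y structures for causal discovery. *UAI*, 2006.
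- A. Marx, A. Gretton, and J. M. Mooij. A weaker faithfulness assumption based on triple interactions. *UAI*, 2021.
- E. Perković, J. Textor, M. Kalisch, and M. H. Maathuis. A complete generalized adjustment criterion. *UAI*, 2015.
- D. Schkoda, P. Faller, P. Blöbaum, and D. Janzing. Cross-validating causal discovery via leave-one-variable-out. arXiv:2411.05625, 2024a.
- D. Schkoda, E. Robeva, and M. Drton. Causal discovery of linear non-Gaussian causal models with unobserved confounding. arXiv:2408.04907, 2024b.
- V. Skitovich. Linear combinations of independent random variables and the normal distribution law. *Select. Transl. Math. Stat. Probab.*, 2:211–228, 1962.
- P. Spirtes, C. Glymour, and R. Scheines. *Causation, Prediction, and Search*. MIT Press, 2nd edition, 2000.
- Z. Su and L. Henckel. A robustness test for estimating total effects with covariate adjustment. *UAI*, 2022.
- J. Zhang. On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. *Artificial Intelligence*, 172:1873–1896, 2008.

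# Appendix

## A1 FORMAL DEFINITIONS

**FCI.** The algorithm starts from the complete graph and first deletes the edge of every marginally independent pair. Later steps delete or orient edges, but never add one.

**RCD.** The algorithm has three stages, and all its regressions are linear.

1. *Ancestors.* All ancestor sets start empty. RCD examines sets $U$ of at least two variables, pairs first, and repeats until nothing changes. It regresses the known common ancestors of $U$ out of the members of $U$, and continues if the results are non-Gaussian. A member with no known ancestor in $U$ is then a *candidate* if
   - (a) it is correlated with each other member, and
   - (b) its residual after regression on the other members is independent of each of them.

   If there is exactly one candidate, the other members become its ancestors.
2. *Directed edges.* An ancestor $X_j$ of $X_i$ becomes a parent if two residuals are correlated: that of $X_i$ on its other ancestors, and that of $X_j$ on their common ancestors.
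3. *Bidirected edges.* Two variables with no inferred direction are joined if their residuals on their respective parents are correlated.

## A2 PROOFS FOR THE MAIN PAPER

### A2.1 For Theorem 1

*Proof.* Integrating (1) over $z$ or over $x$ gives $p(x,y)=p(z,y)=1/2$. So all three variables are uniform, and $Y$ is independent of $X$ and independent of $Z$. Run either algorithm on $\{X,Y\}$ and on $\{X,Y,Z\}$. We argue on the event of Assumption 1, whose probability tends to one.

**Both outputs isolate $Y$.** FCI deletes every edge at $Y$ in its first pass. For RCD, note that $Y$ is uncorrelated with every linear combination of $X$ and $Z$. As long as $Y$ has no known ancestor, nothing is regressed out of a set $U$ containing $Y$, and every member of $U$ fails condition (a). So $Y$ never gains or becomes an ancestor, and it receives no directed edge. It receives no bidirected edge because it is uncorrelated with the residuals of $X$ and $Z$.

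**The outputs provide two formulas.** In any DAG represented by a graph that isolates $Y$, the node $Y$ shares no ancestor with another observed node, since a shared ancestor would create an open path. (Each node counts as its own ancestor.) In every such model, $Y$ is thus unaffected by $do(x)$ and independent of the other observed variables jointly. Hence $p(y\mid do(x))$ is identified by $p(y)$ in the output on $\{X,Y\}$, and by $\int p(y\mid x,z)\,p(z)\,dz$ in the output on $\{X,Y,Z\}$.

**The formulas disagree.** For the density (1), the first formula equals $1$. Since $p(x,z)=(2+xz)/8$, we have
$$p(y\mid x,z)=1+(2y-1)\frac{xz}{2+xz}.$$
Pairing $z$ with $-z$, the second formula equals
$$\frac12\int_{-1}^1p(y\mid x,z)\,dz=1+(1-2y)\int_0^1\frac{x^2z^2}{4-x^2z^2}\,dz .$$
This differs from $1$ whenever $x\ne0$ and $y\ne1/2$. No interventional distribution agrees with both formulas, so condition 3 of Definition 1 cannot hold. ∎

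### A2.2 For Proposition 1

This supplement uses three published results.

- If a distribution is Markovian and faithful to a DAG, then FCI with correct tests returns the PAG of that DAG (Spirtes et al., 2000; Zhang, 2008).
- Suppose the only path between $X$ and $Y$ in a PAG is $X\to Y$, and some node not adjacent to $Y$ has an edge into $X$. Then $p(y\mid do(x))=p(y\mid x)$. This is a special case of Theorem 3.4 of Perković et al. (2015).
- Two linear combinations of independent variables are dependent if some non-Gaussian variable has a non-zero coefficient in both (Darmois, 1953; Skitovich, 1962).

*Proof.* In each case we show that the algorithm returns the graph of a model generating the marginal. That model makes the output, taken alone, compatible. We then compare the two predictions.

**FCI.** Let $A,B,N,M,E$ be independent standard normal variables, and set
$$X=A+B+N,\qquad Y=X+M,\qquad Z=N-M+E .$$
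Take $S=\{A,B,X,Y\}$ and $T=\{X,Y,Z\}$. Up to exchanging $A$ and $B$, the conditional covariances on $S$ are as follows.

| Pair | Conditioning sets | Covariances, in the same order |
|---|---|---|
| $A,B$ | $\emptyset,\ X,\ Y,\ XY$ | $0,\ -1/3,\ -1/4,\ -1/3$ |
| $A,X$ | $\emptyset,\ B,\ Y,\ BY$ | $1,\ 1,\ 1/4,\ 1/3$ |
| $A,Y$ | $\emptyset,\ B,\ X,\ BX$ | $1,\ 1,\ 0,\ 0$ |
| $X,Y$ | $\emptyset,\ A,\ B,\ AB$ | $3,\ 2,\ 2,\ 1$ |

So $P_S$ is Markovian and faithful to the DAG with edges $A\to X\leftarrow B$ and $X\to Y$. Its PAG has arrowheads at $X$ from $A$ and from $B$. It also contains $X\to Y$, because $A,X,Y$ is an unshielded non-collider. This output predicts $p(y\mid do(x))=p(y\mid x)$, which has mean $x$.

On $T$, the pairs $(X,Y)$, $(X,Z)$ and $(Y,Z)$ have covariances $3,1,0$. Given the remaining variable, they have covariances $3,1,-1$. So $P_T$ is Markovian and faithful to $Y\to X\leftarrow Z$. Its PAG says that $X$ is not an ancestor of $Y$. This output predicts $p(y\mid do(x))=p(y)$, which has mean $0$. The two predictions differ.

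**RCD.** Let $A,B,E$ be independent Laplace variables with mean $0$ and variance $1$. Their non-zero linear combinations have positive fourth cumulant and are therefore non-Gaussian. Set $X=A+B$ and
$$Y=A+2B+E=2X-A+E=X+B+E .$$
Take $S=\{A,X,Y\}$ and $T=\{B,X,Y\}$. To obtain a joint Lebesgue density, redraw $B$ from its conditional law given $(X,Y)$. This is the gluing step of Faller et al. (2024), and it changes neither marginal.

Both marginals have the form
$$X=W+N,\qquad Y=\beta X+\gamma W+E,$$
with independent Laplace sources $W,N,E$. Here $(\beta,\gamma)=(2,-1)$ on $S$ and $(\beta,\gamma)=(1,1)$ on $T$. In both cases $Y$ involves all three sources, so it is dependent on every non-zero combination of them. Stage 1 of RCD now runs as follows.

- The residuals of $X$ and of $Y$ on $W$ are $N$ and $\beta N+E$, which are independent of $W$. The reverse residuals share $N$ with $X$ and $E$ with $Y$, respectively. Both pairs are correlated, so $W$ becomes an ancestor of $X$ and of $Y$.
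- Until then, $\{X,Y\}$ has no candidate. Any $X-\lambda Y$ is dependent on $Y$, and any $Y-\lambda X$ shares $W$ or $N$ with $X$ because $\gamma\ne0$.
- Once $W$ is regressed out, this pair becomes $(N,\beta N+E)$. The forward residual $E$ is independent of $N$, while the reverse residual shares $E$ with its regressor. So $X$ becomes an ancestor of $Y$.
- In the full triple only $W$ is eligible, and its residual is dependent on $Y$. Nothing changes.

In stage 2, the covariances for $W\to X$, $X\to Y$ and $W\to Y$ are $1$, $\beta$ and $\gamma/2$. All are non-zero, so RCD returns the generating DAG. Adjusting for the parent $W$ gives an interventional distribution with mean $\beta x$. This mean is $2x$ on $S$ and $x$ on $T$, so the outputs are incompatible. ∎
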